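# How much should be left to the objective? Near-minimax estimation for bounded criteria under unknown misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A likelihood is fitted to iid data in order to choose a parameter that will be judged by a criterion, $Q$, on new data. The true distribution lies at an unknown Kullback–Leibler divergence, $\delta$, from the model. We construct an estimator that adapts to $\delta$ for every criterion with bounded differences on a finite parameter set of any size. The fitted likelihood generates menus of candidates, the sample criterion picks one candidate from each menu, and out-of-sample comparisons select among the picks. For a smooth parametric likelihood, in finite samples and with any prescribed probability, the regret is at most $C\log(2+n\delta)$ times the sum of a local minimax benchmark and an explicit remainder. The benchmark knows $\delta$, uses a fixed fraction of the sample, and must cover misspecification $C(\delta+n^{-2})$. The constant does not depend on the criterion, which need not be smooth or concave. In contrast, choosing between the likelihood-based and the innate estimator can lose a factor of order $\sqrt{n\delta}$. Among estimators that maximize the sample criterion less a data-independent penalty, a loss of order $\log(n\delta)/\log\log(n\delta)$ can be unavoidable.

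*Keywords:* Estimation, Misspecification, Minimax Regret, Model Diagnostics

*JEL Classification:* C13, C18, C44, C52

## 1 Introduction

Models are often estimated for the sake of a decision. Whether the criterion that evaluates the decision should also be used for estimation has been debated at least since Granger (1969).

Hansen and Dumitrescu (2022) study two answers. The *innate* estimator maximizes the objective in the sample. The *likelihood-based* estimator (LBE) maximizes its expected value under the fitted model. For smooth criteria of fixed dimension, they show that the LBE is asymptotically efficient under correct specification and that local misspecification can reverse the ranking. They leave open what should be done when the degree of misspecification is unknown.

We show that the best course can be far from both estimators. Suppose that a firm must make one major decision and many minor ones. An error in the model may affect the major decision, so that decision should be based on the data. But an error of limited size cannot overturn many minor decisions at once, whereas sampling noise can. Those decisions are best left to the model. The LBE gets the first part wrong and the innate estimator gets the second part wrong.

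A general criterion does not separate into major and minor parts, but a general rule exists. *If the fitted distribution is at divergence $d\ge1/n$ from the truth, use it to reduce the parameter set to a menu of $e^{O(nd)}$ candidates, and let the innate criterion choose from the menu.* The size of the menu can be determined from the data. Our main result, Theorem 4, shows that the resulting estimator is locally minimax up to a factor $C\log(2+n\delta)$, a remainder, and the changes in sample size and neighborhood described in the abstract. In the local-to-correct design of Hansen and Dumitrescu, $n\delta$ is bounded. The factor is then a constant, and menus of bounded size suffice however large the parameter set is.

The results require iid data and a finite parameter set, and differences of the criterion must be bounded. This covers treatment rules with bounded outcomes and, on a grid, Lipschitz forecast losses with unbounded data. It excludes LinEx loss with unbounded data.

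Earlier work on this trade-off is mainly asymptotic or set in a normal experiment. Claeskens and Hjort (2003), Schorfheide (2005) and Hansen (2016) select or average estimators of smooth targets. Bonhomme and Weidner (2022) minimize worst-case squared error over a neighborhood of known size. Bickel (1984) and Armstrong, Kline and Sun (2025) study the compromise between restricted and unrestricted estimators when the bias is unknown. Andrews, Li and Shang (2026) prove a local asymptotic minimax theorem for convex losses under aversion to misspecification. In stochastic optimization, Lan et al. (2025) compare three procedures under local misspecification, and Yang and Yuan (2026) study Kullback–Leibler neighborhoods for linear objectives of fixed dimension. Several of these papers obtain sharp constants, which we do not. To our knowledge, none gives a finite-sample optimality result that is uniform over objectives and degrees of misspecification.

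Several of our tools are borrowed. Optimizing over a list built in advance goes back to Benedek and Itai (1991); see also Hopkins et al. (2022). Our menus come from the fractional covers of Chen et al. (2024), and Lemma 1 is a version of their lower bound. Bounding overfitting by mutual information is due to Russo and Zou (2016), with chained and single-observation versions by Asadi, Abbe and Verdú (2018) and Bu, Zou and Veeravalli (2020). The selection step combines ideas of Lepski (1991) and Diebold and Mariano (1995). The main new ingredient is Theorem 2, which bounds the regret of the innate estimator by that of the best possible estimator.

Section 2 states the general results, Section 3 gives two examples, and Section 4 concludes. Proofs are in the appendices.

## 2 Theoretical Framework

The criterion is $Q(\mathcal X,\theta)=\sum_i q_\theta(X_i)$. We write $Pf=\int f\,dP$, $P_nf$ for an average over $n$ observations, and $\operatorname{osc}(f)=\sup f-\inf f$.

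**Assumption 1.** *The observations are iid with law $P$. The set $\Theta$ is finite, $|\Theta|\ge2$, and each difference $q_\theta-q_{\theta'}$ is bounded and measurable.*

Subtracting one $q_\theta$ from all of them changes no comparison, so we take them to be bounded. The *regret* of $\theta$ is its expected out-of-sample shortfall per observation,

$$\Delta_P(\theta)=G(P)-Pq_\theta,\qquad G(P)=\max_\theta Pq_\theta .$$

Let $K(P,F)=P\log(dP/dF)$ and $\mathcal B(F,r)=\{P:K(P,F)\le r\}$. The *spread* of a subset of $\Theta$ is the largest $\operatorname{osc}(q_\theta-q_{\theta'})$ over pairs in it.

**Definition 1.** For a set of distributions $\mathcal N$, the *benchmark* $R_m(\mathcal N)$ is the infimum of all $t$ for which some possibly randomized estimator $T$, based on $m$ observations, satisfies

$$\Pr\nolimits_P\{\Delta_P(T)\le t\}\ge\tfrac34\quad\text{for all }P\in\mathcal N.$$

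A parameter $\theta$ is a *contender* if $\inf_{P\in\mathcal N}\Delta_P(\theta)\le R_m(\mathcal N)$. The spread of the contenders is denoted by $\omega_m(\mathcal N)$.

The benchmark is a minimax quantile, as in Ma, Verchand and Samworth (2024). By Markov's inequality it is at most four times the minimax expected regret. Both $R_m$ and $\omega_m$ increase with $\mathcal N$ and decrease with $m$.

Throughout, $n\ge2$ and $\beta\in(0,1/4]$. Constants $C$ depend only on $\beta$ and, where Assumption 2 is imposed, on $C_0$ and $r_0$. They never depend on the criterion, $\Theta$, $n$, $\delta$ or $P$.

### 2.1 The Case with a Nearly Correct Likelihood

Let $\Xi\subset\mathbb R^p$ be compact. Mutually absolutely continuous distributions $P_\vartheta$ are defined for all $\vartheta$ within distance $2r_0$ of $\Xi$. Put $\ell_{\vartheta,h}=dP_{\vartheta+h}/dP_\vartheta-1$. Let $\tilde\vartheta\in\Xi$ be the maximum likelihood estimator from $n$ observations, or any other estimator satisfying (iii) below.

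**Assumption 2.** *There is a constant $C_0$ such that:*

*(i) for $\vartheta$ within $r_0$ of $\Xi$, $|h|\le r_0$ and $|s|\le1$,*
$$P_\vartheta\ell_{\vartheta,h}^4\le C_0|h|^4,\qquad P_\vartheta(\ell_{\vartheta,sh}-s\ell_{\vartheta,h})^2\le C_0|h|^4;$$

*(ii) $K(P,P_{\vartheta'})\le C_0\{K(P,P_\vartheta)+|\vartheta-\vartheta'|^2\}$ for all $P$ and all $\vartheta,\vartheta'\in\Xi$;*

*(iii) $\mathbb E_\vartheta\exp(n|\tilde\vartheta-\vartheta|^2/C_0)\le2$ for all $n$ and all $\vartheta\in\Xi$.*

Appendix B.1 verifies this for minimal exponential families, including the Gaussian family, when $\Xi$ is convex and interior to the natural parameter space.

The LBE is $\tilde\theta\in\arg\max_\theta P_{\tilde\vartheta}q_\theta$. When $K(P,P_\vartheta)\le\delta$, we evaluate the benchmark on

$$\mathcal N_C(\vartheta,\delta)=\bigcup_{|\vartheta'-\vartheta|^2\le C/n}\mathcal B\big(P_{\vartheta'},\,C(\delta+n^{-2})\big). \tag{1}$$

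The competing estimator is thus told the degree of misspecification, and the likelihood parameter up to sampling error.

**Theorem 1.** *Under Assumptions 1 and 2, there is a $C$ with the following property. If $\vartheta\in\Xi$, $K(P,P_\vartheta)\le\delta\le1/n$ and $\mathcal N=\mathcal N_C(\vartheta,\delta)$, then with probability at least $1-\beta$,*

$$\Delta_P(\tilde\theta)\le C\{R_n(\mathcal N)+\omega_n(\mathcal N)(\delta+n^{-2})\}.$$

Up to constants and the remainder, the case for the LBE therefore needs neither a smooth criterion nor a unique maximizer.

### 2.2 The Innate Estimator on a Menu

A *menu* is a nonempty set $\mathcal M\subset\Theta$, and the innate estimator on it is $\hat\theta_{\mathcal M}\in\arg\max_{\theta\in\mathcal M}P_nq_\theta$. We compare this with estimators that need only perform well on mild reweightings of the true distribution,

$$\mathcal W(P,r)=\{(1+g)P:\ |g|\le\tfrac12,\ Pg=0,\ Pg^2\le r\}.$$

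From now on, $m=\lfloor n/80\rfloor$.

**Theorem 2 (Local optimality of the innate estimator).** *Suppose Assumption 1 holds. Let $\mathcal M$ be a fixed menu with $N$ elements, and let $\mathcal N\supset\mathcal W(P,20\log(4N/\beta)/n)$. Let $\omega$ be the spread of the union of $\mathcal M$ and the contenders for $R_m(\mathcal N)$. With probability at least $1-\beta$,*

$$\Delta_P(\hat\theta_{\mathcal M})\le C\Big\{\min_{\theta\in\mathcal M}\Delta_P(\theta)+\log(2+\log N)\,R_m(\mathcal N)+\omega\,\frac{1+\log N}{n}\Big\}.$$

The idea of the proof is that a choice which overfits makes the sample look, given that choice, like a draw from a reweighted distribution. Running the benchmark estimator on data simulated from such a distribution gives a new choice. It overfits almost as much but carries about half as much information about the sample. After roughly $\log\log N$ repetitions, little information is left.

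Theorem 2 says that the innate estimator can handle about $e^{nr}$ candidates when divergences of size $r$ cannot be ruled out. We next show that no more are needed. For a distribution $F$ and $\kappa\ge1$, let $\varepsilon(F,\kappa)$ be the least $\varepsilon$ for which some distribution $\mu$ on $\Theta$ satisfies

$$\mu\{\theta:\Delta_{P'}(\theta)\le\varepsilon\}\ge e^{-\kappa}\quad\text{for all }P'\in\mathcal B(F,\kappa/n). \tag{2}$$

For given $\varepsilon$, this is a finite system of linear inequalities in $\mu$, and it involves no data beyond $F$.

**Lemma 1.** *Under Assumption 1 the least value exists, and $\varepsilon(F,\kappa)\le R_m(\mathcal B(F,\kappa/n))$.*

Let $\mu_{F,\kappa}$ be a solution at the least value. We take it to be supported on parameters that are $\varepsilon(F,\kappa)$-optimal for some $P'$ in the ball. Conditioning on that set preserves (2).

### 2.3 The Case with an Unknown Degree of Misspecification

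Split a sample of size $3n$ into three equal blocks. The *tailored estimator*, $\check\theta$, is computed as follows.

1. From the first block, compute $F=P_{\tilde\vartheta}$ and the LBE, $\tilde\theta$.
2. For $k=0,1,\dots$, form the menu $\mathcal M_k$ from $\lceil e^{2^k}\log(4/\beta)\rceil$ independent draws from $\mu_{F,2^k}$. Let $\hat\theta_k$ be the innate estimator on $\mathcal M_k$, computed from the second block.
3. Start with $\tilde\theta$ as the incumbent. For $k=0,1,\dots$, let $\theta'$ be the incumbent and put $f=q_{\hat\theta_k}-q_{\theta'}$. Replace $\theta'$ by $\hat\theta_k$ if the third-block average of $f$ exceeds

$$\tau_k(f)=\hat\sigma\sqrt{\frac{2z_k}{n}}+\frac{7z_k\operatorname{osc}(f)}{3(n-1)},\qquad z_k=\log\frac{8(k+2)^3}{\beta},$$

where $\hat\sigma^2$ is the unbiased sample variance of $f$ in that block.

Each replacement raises the third-block criterion, so there are finitely many, and $\check\theta$ is the last incumbent. Measurability in $\tilde\vartheta$ can be ensured by rounding it to a finite $n^{-1/2}$-net of $\Xi$, which preserves Assumption 2(iii) with a larger constant.

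Steps 2 and 3 make no use of the parametric form of $F$. The next result therefore applies to any fitted distribution obtained independently of the last two blocks.

**Theorem 3.** *Suppose Assumption 1 holds. Run Steps 2 and 3 with a fixed distribution $F$ and with $\tilde\theta\in\arg\max_\theta Fq_\theta$.*

*(i) For every $P$, $\Delta_P(\check\theta)\le\Delta_P(\tilde\theta)$ with probability at least $1-\beta$.*

*(ii) There is a $C$ such that, if $K(P,F)\le d$, $d\ge1/n$ and $\mathcal N=\mathcal B(F,Cd)$, then with probability at least $1-\beta$,*

$$\Delta_P(\check\theta)\le C\log(2+nd)\Big\{R_m(\mathcal N)+\omega_m(\mathcal N)\min\Big(d,\frac{\log|\Theta|}{n}\Big)\Big\}.$$

**Theorem 4 (Near-optimality of the tailored estimator).** *Under Assumptions 1 and 2, there is a $C$ with the following property. Let $\vartheta\in\Xi$, $\delta\ge0$, $K(P,P_\vartheta)\le\delta$ and $\mathcal N=\mathcal N_C(\vartheta,\delta)$. With probability at least $1-2\beta$,*

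$$\Delta_P(\check\theta)\le C\log(2+n\delta)\Big\{R_m(\mathcal N)+\omega_m(\mathcal N)\Big[\min\Big(\delta,\frac{\log|\Theta|}{n}\Big)+\frac1{n^2}\Big]\Big\}.$$

One estimator thus covers correct specification, local misspecification and fixed misspecification, without being told which applies.

The remainder involves only the spread of the contenders, and it is small in the two leading cases. If distinct decisions are nearly tied, regrets are typically of order $n^{-1/2}$ or larger. With bounded spread, the remainder is $o(n^{-1/2})$ whenever $\delta=o(n^{-1/2})$ or $\log|\Theta|=o(\sqrt n)$. In smooth problems regrets are typically of order $1/n$, but the contenders are close together. If their spread is $O(\sqrt{\delta+1/n})$ and $\log|\Theta|=O(\log n)$, the remainder is $o(1/n)$ whenever $\delta\log^2n\to0$.

## 3 The Case with Many Binary Decisions

In this section the model consists of one distribution, the uniform law $F$ on a cube $\{-1,1\}^D$. There is then no estimation error in the likelihood, which isolates the effect of misspecification.

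### 3.1 Choosing between the Two Estimators

We formalize the example from the introduction. For an integer $\kappa$, let $\theta\in\{0,1\}^{1+\kappa^2}$ and

$$q_\theta(x)=\theta_0(x_0-n^{-1/2})+\frac1\kappa\sum_{i=1}^{\kappa^2}\theta_i(x_i-n^{-1/2}).$$

**Proposition 1.** *Let $\kappa$ be sufficiently large, and let $n$ be sufficiently large given $\kappa$. Then $R_m(\mathcal B(F,\kappa/n))\le19/\sqrt n$. Throughout this ball, the tailored estimator has regret at most $C(\log\kappa)/\sqrt n$ with probability at least $1-\beta$. However, the ball contains a $P$ under which the LBE has regret $(\sqrt\kappa-1)/\sqrt n$, while the innate estimator from all $3n$ observations has regret at least $\kappa/(50\sqrt n)$ with probability at least $3/4$.*

No pretest can close this gap, because both of its options are poor under the same distribution.

### 3.2 The Value of Model Diagnostics

The menus use the data only through the criterion. Diagnostics can do better by detecting where the model fails, even when they cannot determine how it fails. The next result shows that the logarithm in Theorem 2 is nearly sharp, and that no other choice of menu or penalty removes it.

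**Proposition 2.** *There is an absolute constant $c>0$ with the following property. For arbitrarily large $\kappa$, there are a cube and a criterion with $\log|\Theta|\le\kappa$ such that, for all sufficiently large $n$:*

*(i) $R_n(\mathcal B(F,\kappa^2/n))\le10/\sqrt n$.*

*(ii) Let $\mathrm{pen}:\Theta\to(-\infty,\infty]$ be independent of the data and not identically infinite, and let $\hat\theta$ maximize $P_nq_\theta-\mathrm{pen}(\theta)$. For some $P\in\mathcal B(F,\kappa/n)$, with probability at least $3/4$,*

$$\Delta_P(\hat\theta)\ge\frac{c\log\kappa}{\sqrt n\,\log\log\kappa}.$$

The estimator behind (i) applies a chi-squared test to each block of moments and keeps the model on the blocks that pass.

## 4 Conclusion

For the criteria considered here, the likelihood should narrow the options and the objective should choose among them. The logarithm of the number of options should be of order $1+n\delta$, and this order can be found by out-of-sample comparisons. The procedure is locally minimax in the sense of Theorem 4.

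Our bounds hold with a prescribed probability rather than in expectation, and their constants are not sharp. Solving (2) may be computationally demanding. Dependent data and unbounded criteria remain open.

## A Appendix: Proofs of the Results in Section 2

Write $H^2(P',P)=\int(\sqrt{dP'}-\sqrt{dP})^2$. We use the standard bounds $H^2\le K\le\chi^2$, Pinsker's inequality, data processing, and the entropy inequality $Pf\le K(P,F)+\log Fe^f$. If $\nu$ is a signed measure of total mass zero, then $|\nu f|\le\frac12\operatorname{osc}(f)\|\nu\|_1$.

**Lemma A.1.** *Let $|g|\le\frac12$ and $Pg=0$, and suppose that $P^{(s)}=(1+sg)P$ belongs to $\mathcal N$ for all $|s|\le1$. For every sample size $l$ and all $\theta,\theta'$,*

$$P\{g(q_\theta-q_{\theta'})\}\le\Delta_P(\theta)+\Delta_P(\theta')+74(1+lPg^2)R_l(\mathcal N).$$

**Proof.** Let $v=Pg^2$ and $J=\lfloor6\sqrt{lv}\rfloor+1$, so that $J^2\le37(1+lv)$. Put $G_j=G(P^{(j/J)})$. Take $t>R_l(\mathcal N)$ and an estimator $T$ attaining $t$ in Definition 1.

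For $|j|<J$, the divergence between $P^{((j+1)/J)}$ and $P^{((j-1)/J)}$ is at most $8v/J^2$. Their $l$-fold products are therefore within total variation $2\sqrt{lv}/J\le1/3$. Under the first product, $T$ is $t$-optimal for both distributions with probability at least $\frac34+\frac34-\frac13-1>0$. Hence some $\theta''$ is $t$-optimal for both, and

$$G_{j+1}+G_{j-1}-2G_j\le G_{j+1}+G_{j-1}-2P^{(j/J)}q_{\theta''}\le2t.$$

Multiplying by $J-|j|$ and summing gives $G_J+G_{-J}-2G_0\le2J^2t$. The left side is at least

$$P^{(1)}q_\theta+P^{(-1)}q_{\theta'}-2G(P)=P\{g(q_\theta-q_{\theta'})\}-\Delta_P(\theta)-\Delta_P(\theta').$$

Let $t\downarrow R_l(\mathcal N)$. □

**Lemma A.2.** *Let $P'=(1+u)P$ be a distribution. Let $[u]$ denote $u$ clipped to $[-\frac18,\frac18]$, and put $g=[u]-P[u]$. Then $|g|\le\frac14$, $Pg=0$,*

$$Pg^2\le5H^2(P',P),\qquad P|u-g|\le2P(|u|-\tfrac18)_+\le18H^2(P',P).$$

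**Proof.** The map $y\mapsto[y^2-1]$ is $\sqrt5$-Lipschitz on $[0,\infty)$. With $e=|\sqrt{1+u}-1|$, this gives $Pg^2\le P[u]^2\le5Pe^2$. Since $Pu=0$, the function $u-g$ is the centered version of $u-[u]$, whose absolute value is $(|u|-\frac18)_+$. Finally, $|u|\le e^2+2e\le9e^2+\frac18$. □

**Lemma A.3.** *If $K(P,F)\le d$, then $\mathcal W(P,r)\subset\mathcal B(F,3d+2r)$.*

**Proof.** Let $y=dP/dF$ and $\phi=y\log y-y+1\ge0$, so that $F\phi\le d$. Then

$$K((1+g)P,F)\le Pg^2+d+F(g\phi)+F\{g(y-1)\}.$$

The third term is at most $d/2$. Since $y-1=2\sqrt y(\sqrt y-1)-(\sqrt y-1)^2$, the fourth is at most $Pg^2+\frac32H^2(P,F)$. □

We also record a consequence of Assumption 2(iii). If $K(P,P_\vartheta)\le\delta$, the entropy inequality gives $\mathbb E_P\,n|\tilde\vartheta-\vartheta|^2\le C_0(n\delta+\log2)$. Hence, with probability at least $1-\beta$,

$$|\tilde\vartheta-\vartheta|^2\le C(\delta+1/n). \tag{A.1}$$

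**Proof of Theorem 1.** Work on the event (A.1). Put $F=P_{\tilde\vartheta}$ and $h=\vartheta-\tilde\vartheta$, so that $|h|^2\le C/n$. Let $\theta_*$ be optimal for $P$, let $f=q_{\theta_*}-q_{\tilde\theta}$, and write $\omega=\omega_n(\mathcal N)$. Both $P$ and $F$ lie in $\mathcal N$, so $\operatorname{osc}(f)\le\omega$. Also $Ff=-\Delta_F(\theta_*)\le0$.

If $|h|>r_0$, then $\Delta_P(\tilde\theta)\le Pf-Ff\le\omega\le\omega|h|^4/r_0^4$, which suffices. Suppose therefore that $|h|\le r_0$.

Write $\ell_s=\ell_{\tilde\vartheta,sh}$ and $P=(1+u)F$, and construct $g$ by Lemma A.2 with base measure $F$. Put $e=|\sqrt{1+u}-\sqrt{1+\ell_1}|$, so that $Fe^2=H^2(P,P_\vartheta)\le\delta$. The Lipschitz property used in Lemma A.2 gives

$$|[u]-\ell_1|\le\sqrt5e+(|\ell_1|-\tfrac18)_+\le\sqrt5e+2\ell_1^2.$$

Moreover, $|u|\le|\ell_1|+e^2+2e\sqrt{1+\ell_1}\le17e^2+(17|\ell_1|+1)/16$. It follows that $(|u|-\frac18)_+\le17e^2+(17\ell_1)^4$. Since $F\ell_1=0$, Assumption 2(i) yields

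$$F(g-\ell_1)^2+F|u-g|\le C(\delta+|h|^4). \tag{A.2}$$

In particular, $Fg^2\le C/n$.

We next check that $(1+sg)F\in\mathcal N$ for $|s|\le1$. We have

$$K\big((1+sg)F,P_{\tilde\vartheta+sh}\big)\le F\frac{(sg-\ell_s)^2}{1+\ell_s}.$$

On $\{\ell_s\ge-\frac12\}$, the integral is at most $C(\delta+|h|^4)$ by (A.2) and Assumption 2(i). On the complement, the numerator is at most 2 and $w=dF/dP_{\tilde\vartheta+sh}$ exceeds 2. That part is therefore at most

$$2P_{\tilde\vartheta+sh}(w^21_{w>2})\le8P_{\tilde\vartheta+sh}(w-1)^4\le8C_0|h|^4.$$

As $|\tilde\vartheta+sh-\vartheta|\le2|h|$, the segment lies in $\mathcal N$ when the constant in (1) is large enough.

Lemma A.1 at $F$ now gives $F(gf)\le\Delta_F(\theta_*)+CR_n(\mathcal N)$. Hence

$$\Delta_P(\tilde\theta)=Ff+F(gf)+F\{(u-g)f\}\le CR_n(\mathcal N)+C\omega(\delta+n^{-2}).\qquad□$$

**Proof of Theorem 2.** Write $R=R_m(\mathcal N)$ and $r=\log(4N/\beta)/n$. Since $\Theta$ is finite, we can take $t>R$ so close to $R$ that every parameter that is $t$-optimal for a member of $\mathcal N$ is a contender. Let $T$ attain $t$ in Definition 1.

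Let $U$ be a random element of $\Theta$, jointly distributed with the sample $\mathcal X$. Let $I(U)$ be its mutual information with $\mathcal X$, and define

$$W(U)=\mathbb E\{(2P_n-P)q_U\}-G(P).$$

For each value $u$ of positive probability, define the distribution $\bar P_u=\mathbb E(P_n\mid U=u)$, and put $H_u^2=H^2(\bar P_u,P)$. Divergence from a product measure is at least the sum of the marginal divergences. With convexity, this gives

$$nH_u^2\le K\big(\mathcal L(\mathcal X\mid U=u),P^{\otimes n}\big)\le\log\frac1{\Pr(U=u)},\qquad n\,\mathbb EH_U^2\le I(U). \tag{A.3}$$

Call $U$ *regular* if each of its values is in $\mathcal M$ or is a contender, and $H_u^2\le r$ for each value $u$. For such $U$, let $g_u$ be obtained from $\bar P_u$ by Lemma A.2, and put $P^u=(1+2g_u)P$. Then

$$P^u\in\mathcal W(P,20r),\qquad K(P^u,P)\le20H_u^2,\qquad\|2\bar P_u-P-P^u\|_1\le36H_u^2. \tag{A.4}$$

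*Step 1: a regular version of the innate estimator.* Let $\theta_0$ minimize $\Delta_P$ over $\mathcal M$, with value $\varepsilon$. Call $\theta$ rare if $\Pr(\hat\theta_{\mathcal M}=\theta)<\beta/(2N)$. Toss an independent fair coin. Set $U_0=\hat\theta_{\mathcal M}$ if the coin shows heads and $\hat\theta_{\mathcal M}$ is not rare, and set $U_0=\theta_0$ otherwise.

Every value of $U_0$ has probability at least $\beta/(4N)$, so $U_0$ is regular by (A.3). Also $I(U_0)\le\log N$. Since $P_nq_{U_0}\ge P_nq_{\theta_0}$ always,

$$\mathbb E\Delta_P(U_0)\le2\varepsilon+W(U_0). \tag{A.5}$$

*Step 2: halving the information.* We claim that for every regular $U$ there is a regular $U'$ with

$$I(U')\le\tfrac12I(U)+\log2,\qquad W(U)\le W(U')+t+18\omega I(U)/n. \tag{A.6}$$

Given $(\mathcal X,U)$, draw $m$ independent observations from $P^U$ and apply $T$ to them. The result is $t$-optimal for $P^U$ with conditional probability at least $3/4$. By independent thinning, construct an indicator $A$ such that $A=1$ implies this event and $\Pr(A=1\mid U)=3/4$. Then $(T,A)$ is conditionally independent of $\mathcal X$ given $U$, and $A$ is independent of $(\mathcal X,U)$.

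Set $U'=T$ if $A=1$, and $U'=U$ otherwise. We have $\bar P_{U'}=\mathbb E(\bar P_U\mid U')$, so $U'$ is regular by convexity of $H^2$ and the choice of $t$.

By data processing, (A.3) and (A.4),

$$I(T)\le m\,\mathbb EK(P^U,P)\le20(m/n)I(U)\le I(U)/4.$$

Conditioning on $A$ gives

$$I(U')\le\tfrac14I(U)+\tfrac34I(T;\mathcal X\mid A=1)\le\tfrac14I(U)+I(T,A;\mathcal X).$$

The last term is at most $I(T)+\log2$, which proves the first part of (A.6). For the second part, conditional independence gives

$$W(U)-W(U')=\mathbb E\{(2\bar P_U-P)(q_U-q_{U'})\}.$$

By construction, $P^U(q_U-q_{U'})\le t$. By (A.4), replacing $P^U$ with $2\bar P_U-P$ adds at most $18\omega H_U^2$. Now apply (A.3).

*Step 3: little information implies little overfitting.* Let $\theta_*$ be optimal for $P$. It is a contender because $P\in\mathcal N$. With $f_u=q_u-q_{\theta_*}$, we have $W(U)=\mathbb E\{(2\bar P_U-P)f_U\}$. For regular $U$, (A.4) and Lemma A.1 applied to $2g_u$ give

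$$(2\bar P_u-P)f_u\le P(2g_uf_u)-\Delta_P(u)+18\omega H_u^2\le74(1+20mH_u^2)R+18\omega H_u^2.$$

Hence

$$W(U)\le74\{1+I(U)/4\}R+18\omega I(U)/n. \tag{A.7}$$

*Step 4: iteration.* Apply Step 2 to $U_0$ a total of $J=\lceil\log_2(1+\log N)\rceil$ times. Then $I(U_j)\le2^{-j}\log N+2\log2$. Thus $I(U_J)\le3$ and $\sum_{j\le J}I(U_j)\le C(1+\log N)$. Combining (A.5)–(A.7) and letting $t\downarrow R$,

$$\mathbb E\Delta_P(U_0)\le2\varepsilon+(J+130)R+C\omega(1+\log N)/n.$$

Finally, for $x>0$ we have $\Pr\{\Delta_P(\hat\theta_{\mathcal M})>x\}\le\beta/2+2\,\mathbb E\Delta_P(U_0)/x$, which gives the result. □

**Proof of Lemma 1.** The solution sets of (2) are compact and nested in $\varepsilon$. So some $\mu$ solves (2) for every $\varepsilon$ above the infimum. By right-continuity of distribution functions, it also solves (2) at the infimum.

Let $T$ attain $t>R_m(\mathcal B(F,\kappa/n))$, and let $\mu$ be its law when the data come from $F$. Fix $P'$ in the ball and put $a=\mu\{\Delta_{P'}\le t\}$. Data processing for the event $\{\Delta_{P'}(T)\le t\}$ gives

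$$\tfrac34\log(1/a)-\log2\le mK(P',F)\le\kappa/80.$$

Since $\kappa\ge1$, it follows that $\log(1/a)\le\kappa$. Let $t$ decrease to the benchmark. □

**Proof of Theorem 3.** We use Theorems 4 and 10 of Maurer and Pontil (2009). Let $f$ be a fixed bounded function with variance $\sigma^2$. Those theorems imply that each of the inequalities

$$P_nf-Pf\le\tau_k(f),\qquad Pf-P_nf\le\tau_k(f),\qquad\hat\sigma\le\sigma+\operatorname{osc}(f)\sqrt{\frac{2z_k}{n-1}} \tag{A.8}$$

fails with probability at most $2e^{-z_k}=\beta/\{4(k+2)^3\}$.

Condition on the menus and the second block. At stage $k$ there are at most $k+1$ possible incumbents. A union bound shows that (A.8) holds for all stages and all possible incumbents with probability at least $1-\beta/2$. On this event every replacement lowers the regret, which proves (i).

For (ii), choose $k\ge0$ with $d\le2^k/n<2d$, and write $R=R_m(\mathcal N)$ and $\omega=\omega_m(\mathcal N)$. By Lemma 1, all elements of $\mathcal M_0,\dots,\mathcal M_k$ are contenders for $\mathcal N$. So is $\tilde\theta$. By Lemma A.3, we can choose the constant defining $\mathcal N$ so that $\mathcal N$ contains each set $\mathcal W(P,C'd)$ used below.

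By (2) and Lemma 1, $\mathcal M_k$ contains a parameter with regret at most $R$, except with probability $\beta/4$. Its size $N$ satisfies $1+\log N\le C\min(nd,\log|\Theta|)$. Apply Theorem 2 conditionally on $\mathcal M_k$, with $\beta/4$ in place of $\beta$. Except with a further probability $\beta/4$,

$$\Delta_P(\hat\theta_k)\le C\{\log(2+nd)R+\omega\min(d,\log|\Theta|/n)\}. \tag{A.9}$$

If $\hat\theta_k$ becomes the incumbent, we are done. Otherwise, let $\theta'$ be the incumbent and $f=q_{\hat\theta_k}-q_{\theta'}$, with variance $\sigma^2$. Write $z=z_k$, and note that $1\le z\le C\log(2+nd)$. By (A.8), for an absolute constant $C_1$,

$$\Delta_P(\theta')-\Delta_P(\hat\theta_k)=Pf\le2\tau_k(f)\le C_1\{\sigma\sqrt{z/n}+\omega z/n\}. \tag{A.10}$$

If $\sigma\le4C_1\omega\sqrt{z/n}$, the right side is at most $C\omega z/n$. Otherwise, $g=2C_1\sqrt{z/n}\,(f-Pf)/\sigma$ satisfies $|g|\le\frac12$ and $Pg^2=4C_1^2z/n\le C'd$. Lemma A.1 then gives

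$$2C_1\sigma\sqrt{z/n}=P(gf)\le\Delta_P(\theta')+\Delta_P(\hat\theta_k)+CzR.$$

In both cases, (A.10) yields $\Delta_P(\theta')\le3\Delta_P(\hat\theta_k)+Cz(R+\omega/n)$. Later replacements only lower the regret. The claim follows from (A.9), because $\min(d,\log|\Theta|/n)\ge(\log2)/n$. □

**Proof of Theorem 4.** Condition on the first block when applying Theorem 3. If $\delta\le1/n$, combine Theorem 1 with Theorem 3(i), using $R_n\le R_m$, $\omega_n\le\omega_m$ and $\delta\log2\le\min(\delta,\log|\Theta|/n)$.

If $\delta>1/n$, work on the event (A.1). Assumption 2(ii) gives $K(P,F)\le d$, where $d=C\delta\ge1/n$. A second application gives $\mathcal B(F,Cd)\subset\mathcal B(P_\vartheta,C'\delta)$. The last ball is contained in (1) for a sufficiently large constant. Theorem 3(ii) and monotonicity of $R_m$ and $\omega_m$ complete the proof. □

## B Appendix: Exponential Families and the Results in Section 3

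### B.1 Verification of Assumption 2

Let $P_\vartheta$ have density $\exp\{\vartheta'S-\psi(\vartheta)\}$ in a minimal family, with $\Xi$ compact, convex and interior to the natural parameter space.

For $j=1,2$, the $j$th derivative of $s\mapsto\ell_{\vartheta,sh}$ on $[-1,1]$ is bounded by a constant times $|h|^j(1+|S|)^2e^{r_0|S|}$. For small $r_0$, the factor involving $S$ has uniformly bounded fourth moments. Taylor's formula gives (i).

For (ii), apply the entropy inequality to $\gamma\log(dP_\vartheta/dP_{\vartheta'})$, where $\gamma>0$ satisfies $\gamma\operatorname{diam}(\Xi)\le r_0$. This gives

$$K(P,P_{\vartheta'})\le(1+\gamma^{-1})K(P,P_\vartheta)+\gamma^{-1}\{\psi(\vartheta+\gamma(\vartheta-\vartheta'))-(1+\gamma)\psi(\vartheta)+\gamma\psi(\vartheta')\}.$$

The linear terms in braces cancel, leaving $O(|\vartheta-\vartheta'|^2)$.

For (iii), strong concavity of the log-likelihood on $\Xi$ bounds $|\tilde\vartheta-\vartheta|$ by a constant times $|P_nS-P_\vartheta S|$. It is also at most $\operatorname{diam}(\Xi)$. Bernstein's inequality therefore gives $\Pr_\vartheta(|\tilde\vartheta-\vartheta|>x)\le2p\,e^{-cnx^2}$ for all $x>0$, with $c>0$ independent of $n$ and $\vartheta$. Integration gives (iii).

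### B.2 Proof of Proposition 1

Since $Fe^{\lambda'x}\le e^{|\lambda|^2/2}$, the entropy inequality gives

$$|Px|^2\le2K(P,F). \tag{B.1}$$

On $\mathcal B(F,A\kappa/n)$, setting $\theta_i=0$ for all $i\ge1$ costs

$$\kappa^{-1}\sum_{i\ge1}(Px_i-n^{-1/2})_+\le\frac{\sqrt n\,|Px|^2}{4\kappa}\le\frac{A}{2\sqrt n}.$$

Choose $\theta_0$ by comparing the mean of $m$ observations of $x_0$ with $n^{-1/2}$. By Chebyshev's inequality, this costs at most $2/\sqrt m$ with probability at least $3/4$. So the benchmark is at most $(A/2+18)/\sqrt n$ for large $n$. The spread of $\Theta$ is at most $2+2\kappa$, so Theorem 3(ii) gives the bound for $\check\theta$.

Now let $P$ have independent coordinates, with $Px_0=\sqrt{\kappa/n}$ and all other means zero. Then $K(P,F)\le\kappa/n$. The LBE is $\theta=0$, which has the stated regret. The innate estimator sets $\theta_i=1$ independently for $i\ge1$, each with probability tending to $1-\Phi(\sqrt3)>0.04$. Each such error costs $1/(\kappa\sqrt n)$. For large $\kappa$ and $n$, there are at least $\kappa^2/50$ errors with probability at least $3/4$. □

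### B.3 Proof of Proposition 2

Fix a large integer $J$. Put $D_j=J^{5j}$ and $\kappa=\sum_{j=1}^JD_j$, so that $J\ge\log\kappa/(6\log\log\kappa)$.

A parameter is $\theta=(\sigma_1,\dots,\sigma_J)$ with $\sigma_j\in\{-1,1\}^{D_j}$. Each prefix $v=(\sigma_1,\dots,\sigma_{j-1})$, including the empty one, owns a separate block of $D_j$ coordinates of $x$. We call it a block of level $j$. Let $e_\theta$ equal $\sigma_j$ on the level-$j$ block along $\theta$, for each $j$, and zero elsewhere. Define $a_\theta$ in the same way with $\sigma_j/D_j$, and put $q_\theta(x)=a_\theta'x$. Then

$$|\Theta|=2^\kappa,\qquad|e_\theta|^2=\kappa,\qquad a_\theta'e_\theta=J,\qquad a_{\bar\theta}'e_\theta\ge-1\ \text{ for all }\bar\theta.$$

Write $y=\sqrt n\,P_nx=\nu+\xi$, where $\nu=\sqrt n\,Px$. For fixed $J$, $\xi$ converges to a standard normal vector along every sequence of distributions in $\mathcal B(F,\kappa^2/n)$. The convergence is uniform over balls and half-spaces. It also holds uniformly for expectations of 1-Lipschitz functions, because second moments are bounded.

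*Proof of (i).* Call a level-$j$ block $v$ active if $|y_v|^2\ge D_j(1+2J^{-2})$. Let $\hat y$ equal $y$ on active blocks and zero elsewhere, and choose $\theta$ to maximize $a_\theta'\hat y$.

Let $V$ be the nonrandom set of blocks with $|\nu_v|\ge\sqrt{D_j}/J$. By (B.1), $|V|\le\kappa^2$. Consider two events:

(a) Every level-$j$ block satisfies $\big||\xi_v|^2-D_j\big|\le D_j/(4J^2)$ and $|\nu_v'\xi_v|\le|\nu_v|\sqrt{D_j}/(8J)$.

(b) For every $v=(\sigma_1,\dots,\sigma_{j-1})\in V$ and every $i<j$, we have $|\sigma_i'\xi_{(\sigma_1,\dots,\sigma_{i-1})}|\le J\sqrt{D_i}$.

There are at most $\exp(2D_j/J^5)$ blocks of level $j$. For normal $\xi$, the chi-squared and normal tail bounds show that (a) or (b) fails with probability at most

$$\sum_j4\exp\Big(\frac{2D_j}{J^5}-\frac{D_j}{128J^4}\Big)+2J\kappa^2e^{-J^2/2}.$$

This is below $1/8$ for large $J$. Hence both events hold with probability at least $3/4$ for large $n$, uniformly over the ball.

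On (a), every active block is in $V$, and every inactive block has $|\nu_v|\le2\sqrt{D_j}/J$. Fix $\theta$ and consider $|a_\theta'(\hat y-\nu)|$. The inactive blocks along $\theta$ contribute at most 2 in total. The deepest active block contributes at most $|\xi_v|/\sqrt{D_j}\le2$. The other active blocks are prefixes of that one, so by (b) they contribute at most $J\sum_iD_i^{-1/2}\le1$. Thus $|a_\theta'(\hat y-\nu)|\le5$ for all $\theta$, and the regret is at most $10/\sqrt n$.

*Proof of (ii).* Let $s=1/100$. Draw $\theta$ uniformly, and let $P$ have independent coordinates with mean vector $se_\theta/\sqrt n$. Then $K(P,F)\le\kappa/n$.

Condition on the penalty, and set $\Gamma(y)=\max_{\bar\theta}\{a_{\bar\theta}'y-\sqrt n\,\mathrm{pen}(\bar\theta)\}$. This function is convex, and its Lipschitz constant has a bound that depends neither on $n$ nor on the penalty. Since $s\,a_{\hat\theta}'e_\theta\le\Gamma(y+se_\theta)-\Gamma(y)$,

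$$s\,\mathbb Ea_{\hat\theta}'e_\theta\le\mathbb E\Gamma(Z+2se_\theta)-\mathbb E\Gamma(Z+se_\theta)+o(1), \tag{B.2}$$

uniformly in the penalty. Here $Z$ is standard normal and independent of $\theta$. As $\mathbb Ee_\theta=0$, the subtracted term is at least $\mathbb E\Gamma(Z)$.

We may generate $\theta$ from an independent standard normal vector $\tilde Z$, by taking $\sigma_j$ to be the signs of $\tilde Z$ on the block $(\sigma_1,\dots,\sigma_{j-1})$. Then $e_\theta=\sqrt{\pi/2}\;\mathbb E(\tilde Z\mid\theta)$. Jensen's inequality gives

$$\mathbb E\Gamma(Z+2se_\theta)\le\mathbb E\Gamma\big(\sqrt{1+2\pi s^2}\,Z\big)\le\mathbb E\Gamma(Z)+\pi s^2\,\mathbb E\max_{\bar\theta}a_{\bar\theta}'Z.$$

Level $j$ of $a_{\bar\theta}'Z$ ranges over at most $2^{2D_j}$ centered normal variables of variance $1/D_j$. The expected maximum is therefore at most $J\sqrt{4\log2}\le2J$.

By (B.2), $\mathbb Ea_{\hat\theta}'e_\theta\le2\pi sJ+1$ for large $n$. This bound survives averaging over the penalty. Markov's inequality, applied to $a_{\hat\theta}'e_\theta+1\ge0$, gives

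$$\Pr(a_{\hat\theta}'e_\theta\ge J/2)\le4\pi s+4/J<\tfrac14.$$

The same bound holds for at least one value of $\theta$. Under the corresponding $P$, the regret is at least $sJ/(2\sqrt n)$ with probability at least $3/4$. □
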